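\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\law}{\xrightarrow[n\to\infty]{\mathrm{Law}}}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof of #1}.}
\newcommand{\fin}{\hfill$\square$\medskip}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1}.}
\begin{document}

\begin{center}
{\large\sc On the asymptotic normality of the $L^p$ error of frequency polygons for mixing spatial processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

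\begin{abstract}
We find the limit law of the $L^p$ error, $1\le p<\infty$, of frequency polygons, histograms and kernel density estimators for a stationary random field observed on arbitrary finite subsets of $\Z^d$. If the two-point coefficients of absolute regularity are $o(m^{-d\max(2,p)})$, then under the minimal conditions on the bin width the stochastic error is asymptotically normal, with the centering and the variance of independent data. For every $p$ and $d$, this becomes false when $o$ is replaced by $O$. We also treat the full error at the optimal bin width, the $L^1$ error on the whole line, and strongly mixing fields.

\medskip\noindent
{\em AMS Subject Classifications} (2020): 62G07, 62G20, 60G60, 60F05.\\
{\em Key words and phrases:} Central limit theorem, random fields, frequency polygon, $L^1$ error, integrated square error, Lindeberg method, mixing.
\end{abstract}

\section{Introduction and notations}

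The frequency polygon interpolates a histogram linearly between the centres of its bins. It needs only the bin counts, and Scott \cite{Scott} showed that it still converges as fast as a kernel estimator of order two. For strongly mixing random fields, its pointwise asymptotic normality is due to Carbon, Francq and Tran \cite{CFT}. El Machkouri \cite{EM} extended their theorem to regions of any shape and to all bin widths $b_n\to0$ for which the expected counts diverge, assuming $\sum_m m^{2d-1}\alpha_{1,\infty}(m)<\infty$. The limit in these results is the same as for independent data. They describe the estimator at finitely many points, whereas goodness-of-fit tests and confidence balls require the law of its global error. This is a finer question. The fluctuations of the $L^p$ error are smaller than its mean by a factor $\sqrt{b_n}$, so an effect of dependence that is invisible at each point can be decisive.

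For independent data the answer is classical: see Bickel and Rosenblatt \cite{BR} and Hall \cite{Hall} for $p=2$, Cs\"org\H{o} and Horv\'ath \cite{CH} for general $p$, and Berlinet et al. \cite{BDG} and Gin\'e et al. \cite{GMZ} for $p=1$. For mixing sequences, the case $p=2$ has been treated through degenerate $U$-statistics by Takahata and Yoshihara \cite{TY} and later in \cite{HP}, \cite{NP} and \cite{KLK}. That route is not available for other $p$. Viennet \cite{Vi} and Dedecker and Merlev\`ede \cite{DM} obtained the order of the $L^p$ risk, and Neumann \cite{Ne} coupled the estimator in the uniform norm with one built from independent data. We know of no limit law for $p\ne2$ under a mixing condition, and of no result identifying the rate of mixing that is needed, even for $p=2$ and $d=1$.

We obtain the limit law for all finite $p\geq1$ and all $d$, for the regions and bin widths allowed in \cite{EM} (Theorems \ref{main} and \ref{tv}), and we show that our rate of absolute regularity is the exact one (Theorem \ref{sharp}). The proof applies Lindeberg's method twice to the error itself, replacing observations by independent copies. Lindeberg's method for nonlinear functionals is developed by Chatterjee \cite{Ch}. The second telescoping, by distance, is that of Dedecker \cite{De}, also used in \cite{EM}. The independent copies smooth out the singularity of the $L^1$ norm, much as the Gaussian terms do in Bolthausen \cite{Bo1}.

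Let $(X_i)_{i\in\Z^d}$ be a strictly stationary real random field with marginal density $f$, observed on finite sets $\Lambda_n\subset\Z^d$ of cardinality $|\Lambda_n|$. Write $|i|$ for the maximum norm, $\Xi(A,A')$ for the corresponding distance between sets, and $\F_A=\sigma(X_i\,;\,i\in A)$. The coefficients of strong mixing and of absolute regularity of two $\sigma$-algebras are
\begin{align*}
\alpha(\mathcal U,\mathcal V)&=\sup_{E\in\mathcal U,\,E'\in\mathcal V}|\P(E\cap E')-\P(E)\P(E')|,\\
\beta(\mathcal U,\mathcal V)&=\frac12\sup\sum_{k,l}|\P(E_k\cap E'_l)-\P(E_k)\P(E'_l)|,
\end{align*}
the last supremum being over finite partitions $(E_k)\subset\mathcal U$ and $(E'_l)\subset\mathcal V$. One has $2\alpha\le\beta$. We put
$$
\beta_{\tau,\infty}(m)=\sup\{\beta(\F_A,\F_{A'})\,;\ |A|\le\tau,\ \Xi(A,A')\ge m\}
$$
and define $\alpha_{\tau,\infty}(m)$ likewise. For $d=1$, $\beta_{2,\infty}(m)$ is at most a constant times the usual coefficient $\beta(m)$ between past and future.

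We consider the estimators
$$
f_n(x)=\frac1{|\Lambda_n|b_n}\sum_{i\in\Lambda_n}K\Big(\frac x{b_n},\frac{X_i}{b_n}\Big),
$$
where $K$ is bounded and measurable, $K(s+1,u+1)=K(s,u)$, $\int K(s,u)\,du=1$, and $K(s,u)=0$ when $|s-u|>R$, for some $R$. The frequency polygon is given by $K(s,u)=(1-|s-\lfloor u\rfloor-\frac12|)_+$, the histogram by $K(s,u)=\one_{\lfloor s\rfloor=\lfloor u\rfloor}$, and kernel estimators by $K(s,u)=K_0(s-u)$. The bins are the intervals $I_k=[kb_n,(k+1)b_n)$. We call $K$ {\em binned} if it depends on $u$ only through $\lfloor u\rfloor$.

Fix $p\in[1,\infty)$ and a weight $w\ge0$ with support $S$, and let $U$ be the set of points at distance at most $1$ from $S$. With $c_n=\E f_n$ or $c_n=f$, the normalized error is
$$
T_n=\frac{(|\Lambda_n|b_n)^{p/2}}{\sqrt{b_n}}\int|f_n(x)-c_n(x)|^p\,w(x)\,dx .
$$
The same objects computed from $|\Lambda_n|$ independent variables with density $f$ are denoted by $f_n^*$ and $T_n^*$. Finally, $\hat p=\max(2,p)$. Section 2 contains the statements and Section 3 their proofs.

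\section{Main results}

We shall work under the assumptions below.
\begin{itemize}
\item[\textbf{(A1)}] $f$ and $w$ are bounded and almost everywhere continuous. If $p<2$, then $S$ is compact and $f$ is bounded away from zero on a neighbourhood of $S$.
\item[\textbf{(A2)}] $b_n\to0$ and $|\Lambda_n|b_n\to\infty$.
\item[\textbf{(A3)}] Each pair $(X_0,X_j)$, $j\ne0$, has a density $f_{0,j}$, and
$$\sup_{j\ne0}\P(X_0\in U,\ |X_j-X_0|\le u)=O(u)\quad\text{as }u\to0.$$
\item[\textbf{(A4)}] The normalized bias $B_n=(|\Lambda_n|b_n)^{1/2}(\E f_n-c_n)$ satisfies
$$\sup_{x\in S}|B_n(x)-a(x)q(x/b_n)|\to0,$$
where $a$ is bounded and continuous and $q$ is bounded, measurable and $1$-periodic.
\end{itemize}

\rem{1} For compact $S$, (A3) holds if $\sup_{j\ne0}f_{0,j}$ is locally bounded, as in Remark 1 of \cite{EM}. Joint densities of three or more variables need not exist. If $c_n=\E f_n$, then (A4) holds with $a=0$. For the frequency polygon with $c_n=f$, suppose that $f''$ is bounded and uniformly continuous and $|\Lambda_n|b_n^5\to c^2$, $c\geq0$, which covers the optimal order of the bin width. Taylor's formula then gives (A4) with $a=cf''/2$ and $q(s)=\int K(s,u)(u-s)^2du$.

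\medskip
Let $G$ be a centered Gaussian process with $\E G(s)G(s')=\int K(s,u)K(s',u)\,du$, and let $Z_x(s)=\sqrt{f(x)}\,G(s)+a(x)q(s)$. Define
\begin{align*}
g(x)&=p\,w(x)\int_0^1\E\big(|Z_x(s)|^{p-1}\sgn\, Z_x(s)\big)\,ds,\\
v&=\int w^2(x)\int_0^1\!\int_\R\Cov\big(|Z_x(s)|^p,|Z_x(s')|^p\big)\,ds'\,ds\,dx-\big(\E g(X_0)\big)^2 .
\end{align*}
If $a=0$, then $g=0$ and $v=\sigma_p^2\int f^pw^2$, where
$$
\sigma_p^2=\int_0^1\!\int_\R\Cov\big(|G(s)|^p,|G(s')|^p\big)\,ds'\,ds .
$$
We first record the independent case. It is of the same kind as the results of \cite{CH}, \cite{BDG} and \cite{GMZ}, and is proved here because we need it for general $K$.

\begin{Prop}\label{iid}
Under {\rm(A1)}, {\rm(A2)} and {\rm(A4)}, $T_n^*-\E T_n^*$ converges in law to $\mathcal N(0,v)$.
\end{Prop}

For dependent data we have the following theorem.

\begin{Th}\label{main}
Let {\rm(A1)--(A4)} hold, together with one of the conditions
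\begin{itemize}
\item[$i)$] $\beta_{2,\infty}(m)=o(m^{-\hat pd})$;
\item[$ii)$] $K$ is binned, $S$ is compact, $\alpha_{2,\infty}(m)=o(m^{-\theta d})$ for some $\theta\ge\hat p$, and $|\Lambda_n|b_n^\zeta\to\infty$ for some $\zeta>\frac{3\theta-1}{\theta(\theta-1)}$.
\end{itemize}
Then the sequence
$$
v_n=v+\frac1{|\Lambda_n|}\sum_{i,j\in\Lambda_n,\ i\ne j}\Cov(g(X_i),g(X_j))
$$
is bounded, and $\E e^{\ii t(T_n-\E T_n^*)}-e^{-t^2v_n/2}\to0$ for every real $t$. In particular, if $a=0$,
\begin{equation}\label{limit}
T_n-\E T_n^*\law\mathcal N\Big(0,\ \sigma_p^2\int f^pw^2\Big).
\end{equation}
\end{Th}

\rem{2} Neither the centering nor the variance in (\ref{limit}) involves the dependence or the shape of $\Lambda_n$. Tests calibrated for independent data therefore keep their asymptotic level. For the frequency polygon with $p=2$, $w=1$ and $c_n=\E f_n$, one finds $\sigma_2^2=1$ and $\sqrt{b_n}\,\E T_n^*=\frac23+O(b_n)$, so that under $i)$
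$$
\frac1{\sqrt{b_n}}\Big(|\Lambda_n|b_n\int(f_n-\E f_n)^2-\frac23\Big)\law\mathcal N\Big(0,\int f^2\Big).
$$
In $ii)$, the condition on $b_n$ follows from (A2) when $\theta>2+\sqrt3$, and for every $\theta\geq2$ it admits the widths $|\Lambda_n|^{-1/5}$ and $|\Lambda_n|^{-1/3}$. We do not know whether it can be removed for smaller $\theta$.

\medskip
The $L^1$ error on the whole line is not covered by (A1), since $f$ takes small values. It can be handled under a series condition of the same form as in \cite{EM}.

\begin{Th}\label{tv}
Let $f_n$ be the frequency polygon, let $f$ be bounded and almost everywhere continuous, and let {\rm(A2)} hold. Suppose that each pair $(X_0,X_j)$, $j\ne0$, has a density, and that for some bounded integrable function $\tilde f\geq0$,
\begin{equation}\label{envelope}
\P(X_0\in J,\,X_j\in J)\le\int_Jf\int_J\tilde f
\end{equation}
for all $j\ne0$ and all intervals $J$ of length at most $1$. If $\sum_m m^{2d-1}\beta_{2,\infty}(m)<\infty$, then
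$$
|\Lambda_n|^{1/2}\big(\|f_n-\E f_n\|_1-\E\|f_n^*-\E f_n^*\|_1\big)\law\mathcal N(0,\sigma_1^2).
$$
\end{Th}

The limit does not depend on $f$. Condition (\ref{envelope}) holds if $f_{0,j}\le Cf\otimes f$, whatever the tails of $f$. It also holds for Gaussian pairs whose correlations stay away from $\pm1$.

Our last theorem shows that the rate in Theorem \ref{main} $i)$ is exact.

\begin{Th}\label{sharp}
Let $d\ge1$ and $p\ge1$. Take the frequency polygon, $c_n=\E f_n$ and $w=\one_{[1/4,3/4]}$. For each of the following statements, there are a stationary field with uniform marginal on $[0,1]$, with $f_{0,j}\le5$ for all $j\neq0$ and $\beta_{\tau,\infty}(m)=O(m^{-\hat pd})$ for every finite $\tau$, and cubes $\Lambda_n$ and widths $b_n$ satisfying {\rm(A2)}, for which it holds.
\begin{itemize}
\item[$a)$] For $p\ge2$: $T_n-\E T_n^*$ converges in law to $\xi+\frac2{p+1}\xi'$, where $\xi\sim\mathcal N(0,\sigma_p^2/2)$ and $\xi'$ is an independent Poisson variable with mean $1/2$.
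\item[$b)$] For $p\le2$: $|\Lambda_n|b_n^3\to\infty$ and {\rm(\ref{limit})} fails.
\end{itemize}
\end{Th}

\rem{3} The one-point coefficients of \cite{EM} cannot replace the two-point ones. Match the sites in adjacent pairs along the first axis, choosing one of the two periodic matchings by a fair coin. Give the first sites of the pairs independent uniform values on $[0,1]$. Obtain the value at each second site by adding, digit by digit modulo $2$, one common uniform variable. This field is stationary and pairwise independent, and $\beta_{1,\infty}(2)=0$. Take the histogram, $p=2$, $w=1$, $b_n=2^{-n}$ and cubes of even side. With probability tending to $1/2$, the cube is a union of pairs and the bins come in couples with equal counts. Then $T_n/\sqrt{b_n}$ is twice Pearson's statistic for $|\Lambda_n|/2$ independent observations in $1/(2b_n)$ cells. On this event $T_n$ is asymptotically normal with variance $4$, whereas $\sigma_2^2=2$. So (\ref{limit}) fails for every centering.

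\section{Proofs}

The letter $\kappa$ stands for constants that do not depend on $n$, on sites or on configurations, and $n$ is always large enough. We write $\Lambda=\Lambda_n$, $b=b_n$ and
$$
N=|\Lambda|,\qquad\lambda=Nb,\qquad K_x(y)=K(x/b,y/b),\qquad\eta=\|K\|_\infty/\sqrt\lambda .
$$
Let $\mu$ and $\mu_j$ be the laws of $X_0$ and $(X_0,X_j)$. For functions $u$ of one variable and $H$ of two, put
$$
\bar u=u-\int u\,d\mu,\quad C_j(u)=\int\bar u\otimes\bar u\,d\mu_j,\quad \Pi H(y,z)=\int H\,d\big((\delta_y-\mu)\otimes(\delta_z-\mu)\big).
$$
To treat both cases of Theorem \ref{main} at once, set $\gamma=\beta_{2,\infty}$, $Q=1$, $\theta=\hat p$ in case $i)$, and $\gamma=\alpha_{2,\infty}$, $Q=1/b$ in case $ii)$. Splitting the sum at $|j|^d=\varepsilon b^{-1/\hat p}$ and letting $\varepsilon\to0$ gives
\begin{equation}\label{Delta}
\Delta:=\sum_{j\ne0}\min\{b,\gamma(|j|)\}=o(b^{1-1/\hat p}).
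\end{equation}
Let $(Y_i)_{i\in\Lambda}$ be independent with law $\mu$ and independent of the field. Let $\omega(y,z)$ be the indicator of $\{y\in U,\ |y-z|\le(2R+1)b\}$. By (A1) and (A3), any two different variables $\xi,\xi'$ among the $X_i$ and $Y_i$ satisfy
\begin{equation}\label{close}
\E\,\omega(\xi,\xi')\le\kappa b .
\end{equation}
In case $ii)$, the bins that meet $U$ and the complement of their union form a partition into at most $\kappa/b$ {\em cells}. In that case the functions $H$ below are required to depend on each argument only through its cell. This will be true in all our applications, because $K$ is binned and only the restriction of the estimator to $S$ is used.

\begin{lemma}\label{mix}
Let $A$ be finite, let $i\ne j$, and let $H$ be an $\F_A$-measurable random complex function of one or two variables with $|H|\le1$.
\begin{itemize}
\item[$a)$] If $\Xi(\{i\},A)\ge m$, then $|\E\bar H(X_i)|\le\kappa Q^{1/2}\gamma(m)$.
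\item[$b)$] If $\Xi(\{i,j\},A)\ge m$, then $|\E(H(X_i,X_j)-\int H\,d\mu_{j-i})|\le\kappa Q\gamma(m)$.
\item[$c)$] If $\Xi(\{i\},A)\ge|j-i|$ and $|H|\le\omega$, then
$$|\E\,\Pi H(X_i,X_j)|\le\kappa\min\{b,\gamma(|j-i|)\}.$$
\end{itemize}
\end{lemma}

\pf{Lemma \ref{mix}} In $c)$, the bound $\kappa b$ follows from (\ref{close}). Moreover $\Pi H(X_i,X_j)=\bar H_1(X_i)$, where $H_1(y)=H(y,X_j)-\int H(y,z)\mu(dz)$ is $\F_{A\cup\{j\}}$-measurable. In case $i)$ all three bounds now follow, because $\beta$ is the total variation distance between a joint law and the product of its marginals.

In case $ii)$ we use random signs, as in Bradley \cite{Br}. Let $\xi$ take finitely many values $k$, and put $u_k=\P(\xi=k\,|\,\F_A)-\P(\xi=k)$. For every choice of signs, $\E|\sum_k\pm u_k|\le4\alpha(\sigma(\xi),\F_A)$. Khintchine's inequality gives $\E(\sum_ku_k^2)^{1/2}\le\kappa\alpha(\sigma(\xi),\F_A)$. Take for $\xi$ the cell of $X_i$, or the pair of cells of $(X_i,X_j)$, and apply the Cauchy--Schwarz inequality. The $\ell^2$ norm of $H$ over cells is at most $\kappa b^{-1/2}$ in $a)$ and $\kappa/b$ in $b)$. In $c)$ each $H(\cdot,z)$ is carried by at most $\kappa$ cells, so the $\ell^2$ norm of $H_1$ is at most $\kappa$.\fin

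When $H$ also depends on the $Y_l$, we integrate them out before applying Lemma \ref{mix}.

A {\em configuration} $\nu$ is a finite sum of Dirac masses on $\R$, and $D_yF(\nu)=F(\nu+\delta_y)-F(\nu)$. For $A\subset\Lambda$ let
$$
\nu_A=\sum_{l\in A}\delta_{X_l}+\sum_{l\in\Lambda\setminus A}\delta_{Y_l}.
$$

\begin{lemma}\label{swap}
Let $A\subset\Lambda$ and $i\in\Lambda\setminus A$. List $A$ by nonincreasing distance to $i$, and let $A(j)$ be the set of sites listed before $j$. Put $\nu_{ij}=\nu_{A(j)}-\delta_{Y_i}-\delta_{Y_j}$. If $F$ is measurable and bounded on configurations of at most $N$ points, then
$$
\E F(\nu_{A\cup\{i\}})-\E F(\nu_A)=\sum_{j\in A}\E\,\Pi H_{ij}(X_i,X_j),\qquad H_{ij}(y,z)=D_yD_zF(\nu_{ij}).
$$
\end{lemma}

\pf{Lemma \ref{swap}} Call the left side $e(A)$. Since $e(\emptyset)=0$, it is the sum over $j\in A$ of
$$
e(A(j)\cup\{j\})-e(A(j))=\E\big(H(X_i,X_j)-H(Y_i,X_j)-H(X_i,Y_j)+H(Y_i,Y_j)\big),
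$$
where $H(y,z)=F(\nu_{ij}+\delta_y+\delta_z)$. Integrating over $Y_i$ and $Y_j$ gives $\E\,\Pi H(X_i,X_j)$. Finally, $H-H_{ij}$ is a sum of functions of one variable, and $\Pi$ annihilates these.\fin

Note that $\Xi(\{i\},A(j))\ge|j-i|$. Adding the sites of $A$ one at a time and using Lemma \ref{mix} $c)$, we get
\begin{equation}\label{means}
|D_yD_zF|\le c\,\omega(y,z)\quad\Longrightarrow\quad|\E F(\nu_A)-\E F(\nu_\emptyset)|\le\kappa cN\Delta .
\end{equation}
For $F=e^{\ii tL}$ with $L$ real, put $h_\nu(y)=e^{\ii tD_yL(\nu)}-1$. Then
\begin{equation}\label{split}
D_yD_zF(\nu)=F(\nu)h_\nu(y)h_\nu(z)+\mathcal R_\nu(y,z),\qquad|\mathcal R_\nu(y,z)|\le|t|\,|D_yD_zL(\nu)|.
\end{equation}
So each term in Lemma \ref{swap} is the sum of a {\em product term}
$$
P_{ij}=\E\big(F(\nu_{ij})\bar h_{\nu_{ij}}(X_i)\bar h_{\nu_{ij}}(X_j)\big)
$$
and a {\em local term} $\E\,\Pi\mathcal R_{\nu_{ij}}(X_i,X_j)$.

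We turn to the estimator. Define
$$
W_\nu(x)=\lambda^{-1/2}\int K_x\,d\nu-\lambda^{1/2}c_n(x),\qquad W^0_\nu=W_\nu-B_n .
$$
Adding a point $y$ changes $W_\nu(x)$ by at most $\eta$, and only if $|x-y|\le Rb$. By (A4), $|B_n|\le\kappa$ on $S$.

We need three standard facts. In the first two, $\nu$ is either $\nu_\emptyset$ or a Poisson process of intensity $N\mu$. First, the function $f_b(x)=b^{-1}\mu([x-Rb,x+Rb])$ is bounded by $\kappa$ and has integral $2R$, and Rosenthal's inequality gives
\begin{equation}\label{ros}
\E|W_\nu^0(x)|^r\le\kappa_rf_b(x),\qquad r\ge2 .
\end{equation}
Second, let $x\in S$ be a continuity point of $f$ and let $s$ be fixed, with $x+bs\in S$ for large $n$. For $\psi$ continuous and of polynomial growth,
\begin{equation}\label{clt}
\E\psi\big(W_\nu(x),W_\nu(x+bs)\big)-\E\psi\big(Z_x(x/b),Z_x(x/b+s)\big)\to0 .
\end{equation}
Indeed, the means and covariances of the two vectors are bounded and differ by $o(1)$, so (\ref{clt}) follows along subsequences from Lindeberg's theorem and (\ref{ros}). Third, let $\Gamma(y,y',s)$ be measurable and $1$-periodic in $s$, and locally bounded and continuous in $(y,y')$ uniformly in $s$. For integrable $u$,
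\begin{equation}\label{avg}
\int\Gamma(f(x),a(x),x/b)\,u(x)\,dx\to\int\!\!\int_0^1\Gamma(f(x),a(x),s)\,ds\ u(x)\,dx .
\end{equation}
This is Fej\'er's lemma on periodic functions, after a uniform approximation of $f$ and $a$ by simple functions.

Next we truncate the loss. Fix $0<\epsilon_0<1/(14p)$, with $14p\epsilon_0<\zeta-\frac{3\theta-1}{\theta(\theta-1)}$ in case $ii)$, and let $M=b^{-\epsilon_0}$. Let $\phi(u)=|u|^p$, and let $\phi_M$ equal $\phi$ on $[-M,M]$ and follow the tangents of $\phi$ at $\pm M$ outside. Put
$$
\Theta(\nu)=b^{-1/2}\int\phi_M(W_\nu)\,w\,dx .
$$

\begin{lemma}\label{trunc}
$\E|T_n^*-\Theta(\nu_\emptyset)|\to0$, and $T_n-\Theta(\nu_\Lambda)\to0$ in probability.
\end{lemma}

\pf{Lemma \ref{trunc}} Let $\psi(u)=(|u|-M/2)_+^{\hat p}$ and $\rho_k(\nu)=b^{-1/2}\int_{I_k}\psi(W_\nu)w$. We have $0\le\phi-\phi_M\le2^{\hat p}\psi$, so it is enough to bound $\sum_k\rho_k$. By (\ref{ros}) with $r$ large,
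$$
\sum_k\E\rho_k(\nu_\emptyset)\le\kappa_rb^{-1/2}M^{\hat p-r}\to0 .
$$
This is the first claim.

For the second, note that $|\psi'|\le\kappa\psi^{1-1/\hat p}$ and that $|\psi''|\le\kappa\psi^{1-2/\hat p}$ almost everywhere. The measure $b^{-1/2}w\,dx$ gives $I_k$ a mass at most $\kappa\sqrt b$. By H\"older's inequality, the first and second derivatives of $\rho_k$ with respect to $W_\nu$, in directions bounded by $1$, are at most
$$
\kappa b^{1/(2\hat p)}\rho_k^{1-1/\hat p}\qquad\text{and}\qquad\kappa b^{1/\hat p}\rho_k^{1-2/\hat p}.
$$
Take a $C^2$ function $\Psi$ on $[0,\infty)$, constant on $[2,\infty)$, with $\min(u,1)\le\Psi(u)\le u$. The second derivatives of $\Psi(\rho_k)$ in such directions are at most $\kappa b^{1/\hat p}$. Hence $F=\sum_k\Psi(\rho_k)$ satisfies $|D_yD_zF|\le\kappa b^{1/\hat p}\lambda^{-1}\omega(y,z)$. By (\ref{means}) and (\ref{Delta}),
$$
\E F(\nu_\Lambda)\le\E F(\nu_\emptyset)+\kappa b^{1/\hat p-1}\Delta\to0 .
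$$
Since $F=\sum_k\rho_k$ whenever $F<1$, the second claim follows.\fin

We shall use the Kolmogorov--Rogozin inequality (\cite{Pe}, Chapter 2) in the following form. If $\xi_1,\dots,\xi_m$ are i.i.d., $\P(\xi_1=0)\ge\pi$, $\P(|\xi_1|\ge c)\ge\pi$ and $c'\ge c>0$, then
\begin{equation}\label{KR}
\sup_u\P(|\xi_1+\dots+\xi_m-u|\le c')\le\frac{\kappa\,c'}{c\sqrt{(m+1)\pi}} .
\end{equation}

\begin{lemma}\label{second}
Let $\nu$ be a fixed configuration and let $\nu'$ consist of $m$ independent points with law $\mu$, $0\le m\le N$. Then
$$
\E|D_yD_z\Theta(\nu+\nu')|\le\frac{\kappa M^{\hat p-2}}{\sqrt{N(m+1)b}}\,\omega(y,z).
$$
\end{lemma}

\pf{Lemma \ref{second}} Regard $\phi_M''$ as a positive measure, and write $W=W_{\nu+\nu'}$. Then
$$
|D_yD_z\Theta(\nu+\nu')|\le\kappa b^{-1/2}\eta\,\omega(y,z)\int_{S\cap[y-Rb,y+Rb]}\phi_M''\big([W(x)-2\eta,W(x)+2\eta]\big)\,dx .
$$
For $p\ge2$ the integrand is at most $\kappa M^{p-2}\eta$, which suffices. For $p<2$, $\phi_M''$ is at most twice Lebesgue measure plus a measure of mass at most $4$. By Fubini's theorem, the mean of the integrand is at most $8\eta+4\sup_u\P(|W(x)-u|\le2\eta)$. Since $\int K(s,u)du=1$, the set $\{u\,;\,|K(s,u)|\ge1/(4R)\}$ has measure at least $1/(2\|K\|_\infty)$. By (A1), for $x\in S$ we can therefore apply (\ref{KR}) to the variables $K_x(Y_l)$ with $\pi=b/\kappa$. The mean of the integrand is thus at most $\kappa((m+1)b)^{-1/2}$, and the lemma follows.\fin

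The effect of one added point is described by $g_\nu(y)=\sqrt N\,D_y\Theta(\nu)$, that is,
\begin{equation}\label{g}
g_\nu(y)=\frac1b\int K_x(y)\int_0^1\phi_M'\big(W_\nu(x)+s\lambda^{-1/2}K_x(y)\big)\,ds\ w(x)\,dx .
\end{equation}
Clearly $|g_\nu|\le\kappa M^p$. This random function oscillates on the scale $b$. The next lemma says that covariances between different sites see only its weak limit $g$.

\begin{lemma}\label{weak}
Uniformly in $A\subset\Lambda$,
\begin{itemize}
\item[$a)$] $\E\int g_{\nu_A}^6\,d\mu\le\kappa$;
\item[$b)$] $\E|\int(g_{\nu_A}-g)\,u\,d\mu|\to0$ for each $u\in L^2(\mu)$;
\item[$c)$] $\sum_{j\ne0}\E|C_j(g_{\nu_A})-C_j(g)|\to0$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{weak}} We consider an arbitrary sequence of sets $A\subset\Lambda_n$ and write $W=W_{\nu_A}$, $W^0=W^0_{\nu_A}$.

$a)$ Let $r=6p$, and define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=r(r-1)\min(|y|,M)^{r-2}$. Then $\min(|y|,M)^r\le\psi(y)\le|y|^r$. Apply (\ref{means}) to $F(\nu)=\int_S\psi(W_\nu^0)$, with $c=\kappa M^r/N$. Together with (\ref{ros}), this gives
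\begin{equation}\label{mom}
\E\int_S\min(|W^0|,M)^{6p}\,dx\le\kappa+\kappa M^{6p}\Delta\le\kappa .
\end{equation}
By (\ref{g}) and Jensen's inequality, $\int g_{\nu_A}^6d\mu\le\kappa+\kappa\int_S\min(|W^0|,M)^{6p}dx$.

$b)$ Let $\psi$ be bounded with two bounded derivatives, and let $u$ be bounded with compact support. We claim that $L(\nu)=\int\psi(W_\nu)\,uw\,dx$ satisfies
\begin{equation}\label{lln}
L(\nu_A)\to\int\!\!\int_0^1\E\psi(Z_x(s))\,ds\ u(x)w(x)\,dx\quad\text{in probability.}
\end{equation}
We have $|D_yL|\le\kappa\sqrt{b/N}$ and $|D_yD_zL|\le\kappa\omega(y,z)/N$. The mean of $L(\nu_\emptyset)$ has the stated limit by (\ref{clt}) and (\ref{avg}), and its variance is at most $\kappa b$ by the Efron--Stein inequality. Lemmas \ref{mix} and \ref{swap} and (\ref{split}) give
$$
|\E e^{\ii tL(\nu_A)}-\E e^{\ii tL(\nu_\emptyset)}|\le\kappa bQ^{1/2}+\kappa\Delta\to0 .
$$
This proves (\ref{lln}).

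By $a)$, it is enough to prove $b)$ in probability, for $u$ continuous with compact support. Let $I$ be a compact neighbourhood of that support. For each $k$ there is a function $\psi_k$, bounded with two bounded derivatives, such that for large $n$, all $y$ and all $|y'|\le\eta$,
\begin{equation}\label{approx}
|\phi_M'(y+y')-\psi_k(y)|\le k^{-1}\big(1+\min(|y|,M)^p\big)+2\chi_k(y).
\end{equation}
Here $\chi_k=0$ if $p>1$, and if $p=1$ it is a smooth function between the indicators of $[-1/k,1/k]$ and $[-2/k,2/k]$. One obtains $\psi_k$ by truncating $\phi'$ at a high level and smoothing. By (\ref{g}), $\int g_{\nu_A}u\,d\mu$ differs from
$$
\int\psi_k(W(x))\Big(\frac1b\int K_xu\,d\mu\Big)w(x)\,dx
$$
by at most $\kappa\int_I\big(k^{-1}(1+\min(|W|,M)^p)+\chi_k(W)\big)w\,dx$. The mean of this error tends to $0$ as $n\to\infty$ and then $k\to\infty$. This follows from (\ref{mom}) and (\ref{lln}), since $Z_x(s)$ is nondegenerate on $S$ when $p=1$. Moreover $b^{-1}\int K_xu\,d\mu\to u(x)f(x)$ in $L^1(dx)$. So by (\ref{lln}) the displayed integral converges to $\int\!\int_0^1\E\psi_k(Z_x(s))ds\,uw\,d\mu$. This tends to $\int gu\,d\mu$ as $k\to\infty$, by (\ref{approx}) with $n\to\infty$.

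$c)$ Davydov's covariance inequality gives $|C_j(u)|\le\kappa\gamma(|j|)^{2/3}\|u\|_6^2$, with norms in $L^6(\mu)$. The series $\sum_j\gamma(|j|)^{2/3}$ converges, so by $a)$ we may fix $j$. By (A3), $\mu_j$ has a density $H$ with respect to $\mu\otimes\mu$. The set $\{H>c\}$ contributes at most $\mu_j(H>c)^{2/3}\|u\|_6^2$ to $\int u\otimes u\,d\mu_j$. The function $H\one_{H\le c}$ is a limit in $L^2(\mu\otimes\mu)$ of finite sums of products. Thus for each $\varepsilon>0$ there are finitely many $u_l,u_l'\in L^2(\mu)$ such that
$$
\Big|C_j(u)-\sum_l\int uu_l\,d\mu\int uu_l'\,d\mu\Big|\le\varepsilon\|u\|_6^2\qquad\text{for all }u\in L^6(\mu).
$$
The conclusion follows from $a)$ and $b)$.\fin

\pf{Proposition \ref{iid}} An i.i.d. field satisfies (A3) and $i)$, so the lemmas are available. Let $Y_1,Y_2,\dots$ be i.i.d. with law $\mu$, let $\nu^m=\sum_{l\le m}\delta_{Y_l}$, and let $N'$ be an independent Poisson variable with mean $N$. Write $W=W_{\nu^{N'}}$.

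On $S$ we have $|\phi_M(W)-\phi_M(B_n)|\le\kappa(|W^0|+|W^0|^p)$. By (\ref{ros}), the second and fourth central moments of $\phi_M(W(x))$ are at most $\kappa f_b(x)$. Now
$$
\V\big(\Theta(\nu^{N'})\big)=\int\!\!\int_{-2R}^{2R}w(x)w(x+bs)\,\Cov\big(\phi_M(W(x)),\phi_M(W(x+bs))\big)\,ds\,dx .
$$
The moment bound lets us restrict $x$ to a large compact set, and (\ref{ros}) lets us replace $\phi_M$ by $\phi$. By (\ref{clt}) and (\ref{avg}), the variance tends to $v'=v+(\int g\,d\mu)^2$. The variables $\Theta_k=b^{-1/2}\int_{I_k}\phi_M(W)w$ have a bounded range of dependence, and $\sum_k\E(\Theta_k-\E\Theta_k)^4\le\kappa b$. Lyapunov's theorem for finitely dependent arrays shows that $\Theta(\nu^{N'})-e_n$ converges in law to $\mathcal N(0,v')$, where $e_n=\E\Theta(\nu^{N'})$.

We remove the Poissonization in the usual way (see \cite{PY}). We have $\Theta(\nu^{m+1})-\Theta(\nu^m)=N^{-1/2}g_{\nu^m}(Y_{m+1})$. Fix $c$ and let $|m-N|\le c\sqrt N$. By Lemma \ref{second} and (\ref{close}),
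$$
\E\int|g_{\nu^m}-g_{\nu^N}|\,d\mu\le\kappa cM^{\hat p-2}\sqrt b\to0 .
$$
By Lemma \ref{weak} $b)$, $\int g_{\nu^m}d\mu\to\int g\,d\mu$ in $L^1$, uniformly in these $m$. The martingale differences $N^{-1/2}\bar g_{\nu^m}(Y_{m+1})$ have total variance at most $\kappa cM^{2p}/\sqrt N\to0$. Hence
$$
\Theta(\nu^{N'})-\Theta(\nu^N)-\frac{N'-N}{\sqrt N}\int g\,d\mu\to0\quad\text{in probability.}
$$
As $N'$ is independent of $\nu^N$, dividing characteristic functions shows that $\Theta(\nu^N)-e_n$ converges in law to $\mathcal N(0,v)$.

By the Efron--Stein inequality, $\V(\Theta(\nu^N))\le\E\int g_{\nu^{N-1}}^2d\mu$. This is bounded as in Lemma \ref{weak} $a)$, because $|W_{\nu^{N-1}}-W_{\nu^N}|\le\eta$. Therefore $\E\Theta(\nu^N)-e_n\to0$, and Lemma \ref{trunc} gives the result.\fin

\pf{Theorem \ref{main}} Since $g$ is bounded, $\sum_j|C_j(g)|<\infty$, so $(v_n)$ is bounded. Fix $t$ and let $F=e^{\ii t\Theta}$. Enumerate $\Lambda=\{i_1,\dots,i_N\}$ in any order, and put $A_k=\{i_1,\dots,i_k\}$, $\Phi_k=\E F(\nu_{A_k})$ and $s_k=\sum_{j\in A_{k-1}}C_{j-i_k}(g)$. We shall prove that
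\begin{equation}\label{rec}
\sum_{k=1}^N\Big|\Phi_k-\Big(1-\frac{t^2s_k}N\Big)\Phi_{k-1}\Big|\to0 .
\end{equation}
The $s_k$ are bounded and $2\sum_ks_k=N(v_n-v)$. So (\ref{rec}) gives $\Phi_N=e^{-t^2(v_n-v)/2}\Phi_0+o(1)$, and the theorem follows from Lemma \ref{trunc} and Proposition \ref{iid}.

Expand $\Phi_k-\Phi_{k-1}$ by Lemma \ref{swap} and (\ref{split}), with $i=i_k$ and $A=A_{k-1}$. Every configuration used in this step contains the $N-k$ points $Y_l$, $l\notin A_k$, which are independent of everything else. So Lemma \ref{second} applies with $m+1=N_k:=N-k+1$. Note that $\sum_k(NN_k)^{-1/2}\le2$.

\smallskip
{\em Local terms.} By Lemma \ref{second} and Lemma \ref{mix} $c)$, the sum of their moduli over $j$ and $k$ is at most $\kappa M^{\hat p-2}b^{-1/2}\Delta$. This tends to $0$ by (\ref{Delta}), because $\epsilon_0\le1/(2\hat p)$.

\smallskip
{\em Distant product terms.} Define $m_1\le m_2$ by
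$$
m_1^{d(\theta-1)}=M^{2p}Q^{1/2},\qquad m_2^{d\theta}=M^{2p}Q\,m_1^d .
$$
Both tend to infinity, and $m_1^dm_2^d\le M^{4p}Q^{(3\theta-1)/(2\theta(\theta-1))}$. From $\gamma(m)=o(m^{-\theta d})$ and the choice of $\epsilon_0$ we obtain
\begin{equation}\label{three}
M^{2p}Q^{1/2}\sum_{|j|>m_1}\gamma(|j|)\to0,\qquad M^{2p}Q\,m_1^d\gamma(m_2)\to0,\qquad\frac{M^{3p}m_1^dm_2^d}{\sqrt N}\to0 .
\end{equation}
Since $|h_\nu|\le\kappa M^p/\sqrt N$, Lemma \ref{mix} $a)$ gives $N|P_{ij}|\le\kappa M^{2p}Q^{1/2}\gamma(|j-i|)$. By the first limit in (\ref{three}), the terms with $|j-i|>m_1$ are negligible.

\smallskip
{\em Near product terms.} Let $|j-i|\le m_1$. Put $A'=\{l\in A\,;\,|l-i|>2m_2\}$ and $\nu'=\nu_{A'}$. Since $A'\subset A(j)$, one passes from $\nu_{ij}$ to $\nu'$ by deleting or inserting at most $\kappa m_2^d$ points $X_l$ or $Y_l$ with $l\in A_k$. None of these points is $X_i$ or $X_j$.

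Each such operation changes $F$ by at most $\kappa M^p/\sqrt N$. Moreover $g_{\nu+\delta_z}(y)-g_\nu(y)=\sqrt N\,D_yD_z\Theta(\nu)$. By Lemma \ref{second} and (\ref{close}), each operation therefore changes $g_\nu(X_i)$, $g_\nu(X_j)$ and $\int g_\nu d\mu$ by at most $\kappa M^p\sqrt{b/N_k}$ in $L^1$. Using also $\sqrt N\,h_\nu=\ii tg_\nu+O(M^{2p}/\sqrt N)$, we find
$$
NP_{ij}=-t^2\,\E\big(F(\nu')\bar g_{\nu'}(X_i)\bar g_{\nu'}(X_j)\big)+O\big(M^{3p}m_2^d/\sqrt{N_k}\big).
$$
As $\Xi(\{i,j\},A')\ge m_2$, Lemma \ref{mix} $b)$ turns this into
$$
NP_{ij}=-t^2\,\E\big(F(\nu')C_{j-i}(g_{\nu'})\big)+O\big(M^{2p}Q\gamma(m_2)+M^{3p}m_2^d/\sqrt{N_k}\big).
$$
Sum over the at most $\kappa m_1^d$ sites $j$ and average over $k$. The errors tend to $0$ by (\ref{three}). By Lemma \ref{weak} $c)$ and the summability of $C_j(g)$, uniformly in $k$,
$$
\sum_{j\in A,\ |j-i|\le m_1}\E\big(F(\nu')C_{j-i}(g_{\nu'})\big)=s_k\,\E F(\nu')+o(1).
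$$
Finally $|\E F(\nu')-\Phi_{k-1}|\le\kappa M^pm_2^d/\sqrt N\to0$. This proves (\ref{rec}).\fin

\pf{Theorem \ref{tv}} Condition (\ref{envelope}) implies (A3). The series condition implies $i)$ for $p=1$, since $\beta_{2,\infty}$ is nonincreasing. Given $\varepsilon>0$, choose a finite union $E$ of compact intervals such that $f$ is bounded away from zero near $E$ and $\mu(E^c)<\varepsilon$. This is possible because $f$ is continuous and positive at $\mu$-almost every point. Theorem \ref{main} applies to $w=\one_E$ and gives the variance $\sigma_1^2\mu(E)$. The rest of the statistic is $L(\nu_\Lambda)$, where $L(\nu)=b^{-1/2}\int_{E^c}|W_\nu|$. It is therefore enough to show that for each $t$, with $\kappa$ independent of $\varepsilon$,
\begin{equation}\label{rest}
\limsup_n\big|\E e^{\ii t(L(\nu_\Lambda)-\E L(\nu_\emptyset))}-1\big|\le\kappa\sqrt\varepsilon .
\end{equation}
We have $|D_yL|\le N^{-1/2}$, and $D_yL=0$ outside a fixed neighbourhood of $E^c$ of $\mu$-measure less than $\varepsilon$. Hence $\V(L(\nu_\emptyset))\le\varepsilon$. Pass from $\nu_\emptyset$ to $\nu_\Lambda$ as in the preceding proof. The product terms add up to at most $\kappa\sum_{j\ne0}\min\{\varepsilon,\gamma(|j|)\}\le\kappa\sqrt\varepsilon$.

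For the local terms, $D_yD_zL$ vanishes unless the bins of $y$ and $z$ are equal or adjacent. Call their union $J=J(y,z)$. We may assume $\mu(J)>0$ and, by symmetry, that the bin of $y$ has measure at least $\mu(J)/2$. Let $c=K_x(y)$ and $c'=K_x(z)$ be positive. The second difference of $|\cdot|$ at $u$ with steps $c,c'$ is at most $2\min(c,c')\one_{|u|\le c+c'}$. Since $K_x=c$ on the whole bin of $y$, (\ref{KR}) applies with $\pi=\mu(J)/2$. As $\min(c,c')(c+c')/c\le2$, the mean of $|\mathcal R_{\nu_{ij}}(y,z)|$ over the $Y_l$ is at most $\kappa(NN_k\mu(J))^{-1/2}$.

Split this averaged function according to the value of $J(y,z)$. Fix $\varepsilon'>0$, and call $J$ {\em light} for $j$ if $|j-i|^d\sqrt{\mu(J)}\le\varepsilon'$. A given $J$ is light for at most $\kappa\varepsilon'/\sqrt{\mu(J)}$ sites $j$. By (\ref{envelope}), for each of them it contributes at most
$$
\kappa(NN_k)^{-1/2}\sqrt{\mu(J)}\int_J(f+\tilde f).
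$$
The sum over $j$, $J$ and $k$ is at most $\kappa\varepsilon'$. The remaining $J$ form a function bounded by $\kappa(NN_k)^{-1/2}|j-i|^d/\varepsilon'$. This function is zero unless $|j-i|^d\ge\varepsilon'/(\kappa\sqrt b)$, because $\mu(J)\le\kappa b$. By the total variation bound in the proof of Lemma \ref{mix}, these parts contribute in all at most
$$
\frac\kappa{\varepsilon'}\sum_{|j|^d\ge\varepsilon'/(\kappa\sqrt b)}|j|^d\,\beta_{2,\infty}(|j|)\to0 .
$$
Since $\varepsilon'$ is arbitrary, (\ref{rest}) follows.\fin

\pf{Theorem \ref{sharp}} Take integers $2\le\ell_1<\ell_2<\cdots$, and put $V_k=\ell_k^d$ and $b_k=1/\lceil V_k^{\hat p}\rceil$. We require $b_{k+1}\le b_k/(2V_k)$ and $\sum_kb_k\le1/4$.

Declare each cube $z+\{0,\dots,\ell_k-1\}^d$, $z\in\Z^d$, {\em active at level $k$} with probability $b_k/V_k$, all independently. Each cube also receives independent marks as follows. Choose uniformly a bin of width $b_k$ in $[0,1)$ and cut it into $2V_k$ equal pieces. Keep the odd or the even pieces according to a fair coin. Assign them to the sites of the cube by a uniform random bijection, and draw a uniform point in each. Almost surely, a site $i$ lies in finitely many active cubes. Let $X_i$ be its mark in the one of highest level, with ties broken by the lexicographic order of $z$. If there is none, let $X_i$ be an independent uniform variable.

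The field is stationary. Given the active cubes, each $X_i$ is uniform, and $X_0$, $X_j$ are independent unless they come from the same cube. At level $k$ this happens with probability at most $b_k$. The joint density is then at most $4/b_k$ and is carried by $\{b_k/(2V_k)<|y-z|<b_k\}$. These sets are disjoint, so $f_{0,j}\le5$.

Let $|A|\le\tau$. If we ignore the levels with $\ell_k>m$, the values on $A$ become independent of all the $X_l$ at distance at least $m$ from $A$. They change with probability at most $\tau\sum_{\ell_k>m}b_k$. Hence $\beta_{\tau,\infty}(m)\le4\tau m^{-\hat pd}$.

\smallskip
$a)$ Let $X^{(k)}$ be the field built from the levels up to $k$. Fix $\ell_1,\dots,\ell_{k-1}$ and let $\ell_k\to\infty$. Write $V=V_k$ and $b=b_k$, and let $\Lambda_k$ be a cube of side $\lceil(V/b)^{1/d}\rceil$, so that $\lambda\sim V$. The field $X^{(k-1)}$ is finitely dependent, so it satisfies (\ref{limit}). Let $W$ be its normalized error.

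The active cubes of level $k$ that meet $\Lambda_k$ are independent of $X^{(k-1)}$, and their number is asymptotically Poisson with mean $1$. With probability tending to $1$, they are disjoint and lie inside $\Lambda_k$, and their bins are more than $3b$ away from each other and from $1/4$ and $3/4$. The normalized error of $X^{(k)}$ is then $W-W^-+W^+$. Here $W^-$ accounts for the $O_\P(V)$ overwritten values, and $W^+$ has one triangle of base $2b$ and height $V/\sqrt\lambda$ for each cube.

By Rosenthal's inequality, applied to finitely many classes of independent sites, the normalized bin counts of $X^{(k-1)}$ have bounded moments of all orders. So do the numbers of overwritten values in each bin, given a bounded number of cubes. Hence $\sup_S(|W|+|W^-|)=O_\P(b^{-\varepsilon})$ for all $\varepsilon>0$. Since $\|W^-\|_1=O_\P(b\sqrt V)$, subtracting $W^-$ changes the statistic by $O_\P(b^{-\varepsilon p}\sqrt{bV})=o_\P(1)$. To add $W^+$, use
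$$
\big||y+z|^p-|y|^p-|z|^p\big|\le\kappa\big(|y||z|^{p-1}+|y|^{p-1}|z|\big).
$$
The cross terms contribute $O_\P(b^{1/2-\varepsilon p}V^{(p-1)/2})=o_\P(1)$. Each triangle in $S$ contributes $b^{-1/2}(V/\sqrt\lambda)^p\,2b/(p+1)$, which tends to $2/(p+1)$.

So the centered statistic of $X^{(k)}$ has the stated limit as $\ell_k\to\infty$. Choose the $\ell_k$ in turn so large that its law is within L\'evy distance $1/k$ of that limit, and that $|\Lambda_k|b_{k+1}\le1/k$. Then $X=X^{(k)}$ on $\Lambda_k$ with probability at least $1-2/k$, and $a)$ follows.

\smallskip
$b)$ Now $b_k=V_k^{-2}$. Fix $k$, write $V=V_k$ and $b=b_k$, and let the cube $\Lambda$ grow. The central limit theorem of Bolthausen \cite{Bo2} applies to bounded functions of this field. So the vector of the $1/b$ normalized bin counts converges to a centered Gaussian vector. The statistic converges in law to the corresponding function $\tilde T_k$ of this vector. Likewise its mean for independent data converges to $\E\tilde T_k^*$.

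Let $\pi_j$ be the probability that $X_0$ and $X_j$ come from the same cube. Then $|C_j(u)|\le\pi_j\int u^2d\mu$ and $\sum_{j\ne0}\pi_j\le\sum_lV_lb_l<\infty$. Hence the covariance matrix of the Gaussian vector has norm at most $\kappa$. The gradient of $\tilde T_k$ has $1/b$ coordinates, each of mean square at most $\kappa b$. The Gaussian Poincar\'e inequality gives $\V(\tilde T_k)\le\kappa$.

Let $x\in S$. Given that $X_0$ and $X_j$ come from the same cube, the covariance of $K_x(X_0)$ and $K_x(X_j)$ is at least $-b^2$. If the cube has level $k$, these variables are equal and the covariance is at least $b/2-b^2$. Summed over $j\ne0$, the probability of the latter event is at least $(V-1)b/2$. So for large $k$ the limiting variance of $W(x)$ exceeds its value for independent data, which is at most $1$, by
$$
\frac1b\sum_{j\ne0}C_j(K_x)\ge\frac{(V-1)b}4-\kappa b\ge\frac{\sqrt b}8 .
$$
It follows that $\E\tilde T_k-\E\tilde T_k^*\ge c$ for some $c>0$ independent of $k$. Having bounded variances, the variables $\tilde T_k-\E\tilde T_k^*$ cannot converge in law to a centered normal variable. It remains to choose $\Lambda_k$ so large that $|\Lambda_k|b_k^3\ge k$ and that the laws of $T_k-\E T_k^*$ and $\tilde T_k-\E\tilde T_k^*$ are within L\'evy distance $1/k$.\fin

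\end{document}
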